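# Online Regularized Latent Semantic Indexing: The $O(1/t)$ Bound without a Curvature Assumption

Claude

*Autonomous unpublished manuscript*

Online Regularized Latent Semantic Indexing (online RLSI) learns sparse topics from a document stream. Its term-topic matrices are known to satisfy $\|U_{t+1}-U_t\|_F=O(1/t)$, provided that the subproblems generated during the run are well conditioned. Assumptions of this kind are standard in online matrix factorization, and they cannot be checked in advance. In this paper we show that online RLSI produces the required conditioning by itself. First, the increments are square summable on every bounded stream, with no statistical or curvature assumption. Second, for generic problems and almost every initial state, the Gram matrices of the active topics are eventually bounded below by an explicit constant. The matrices $U_t$ then converge to a strict local minimizer of the expected loss, and the $O(1/t)$ bound holds with an asymptotic constant that depends only on the regularization parameters and the norm bound on the data. This result covers ergodic streams with no mixing rate. Its proof shows that the update of the sufficient statistics is injective and expands volume, at a rate that ill conditioning would make impossibly high.

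Categories and Subject Descriptors: H.3 [**Information Storage and Retrieval**]; G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Topic Modeling, Online Matrix Factorization, Lasso, Convergence Analysis

## 1. INTRODUCTION

An online topic model revises its topics whenever new documents arrive. Online RLSI [Wang et al. 2013] represents each new document by ridge regression on the current topics, and then recomputes the topics by solving one Lasso problem per term. The design matrix of these problems consists of the past document representations. The algorithm thus builds its own design, and the conditioning of that design governs how much the topics move.

Wang et al. [2013, Proposition 5.5] proved that, for i.i.d. documents of norm at most $\delta_1$,

$$\|U_{t+1}-U_t\|_F\le \frac{T}{(t+1)\kappa_1}\left(\frac{\delta_1^2\delta_2}{\lambda_2}+\frac{2\delta_1^2}{\sqrt{\lambda_2}}\right),\tag{1}$$

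and hence that $\sum_t\|U_{t+1}-U_t\|_F^2<\infty$. Here $\lambda_2$ is the ridge parameter. The other constants come from three assumptions on the run: the iterates have norm at most $\delta_2$, coordinate descent solves every Lasso problem exactly within $T$ sweeps, and the averaged Gram matrix has diagonal entries at least $\kappa_1$. The convergence of $U_t$ was left open.

We make none of these three assumptions. Our contributions are as follows.

1) The increments are square summable on every bounded stream, even an adversarial one (Proposition 4.5).

2) For generic problems and almost every initial state, the Lasso problems become uniformly well conditioned on their active sets. This yields the $O(1/t)$ bound with an explicit asymptotic constant that is free of the dimensions (Theorem 4.6).

3) In the same setting, $U_t$ converges to a strict local minimizer and acquires its sign pattern in finite time. The order $1/t$ cannot be improved (Corollary 4.7).

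Section 2 reviews earlier work and Section 3 explains the conditioning problem. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

### 2.1. Online Matrix Factorization

Existing $O(1/t)$ bounds for such algorithms come in two kinds: those that assume curvature and those that impose it.

Mairal et al. [2010, Lemma 1] obtain $O(1/t)$ increments for online dictionary learning by assuming a lower bound on the smallest eigenvalue of the averaged Gram matrix. They go on to prove convergence to the set of stationary points. Lyu et al. [2020] extend this to Markovian data under an assumption of the same type.

Mairal [2013] and Razaviyayn et al. [2016] treat general losses and require strongly convex surrogates. Lyu [2024] proves rates of approach to stationarity and allows surrogates that are not strongly convex, in which case a proximal term or a shrinking trust region is added to the update.

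In this paper we keep the RLSI update unchanged and prove that the curvature appears. Like Dieuleveut et al. [2025], we view the algorithm as a recursion on its sufficient statistics.

### 2.2. Saddle Points and Other Tools

Lee et al. [2016], Panageas et al. [2019], and Davis and Drusvyatskiy [2022] show that gradient and proximal methods avoid strict saddle points from almost every initial point. Davis et al. [2021] treat randomly perturbed methods on generic semialgebraic problems. Our Lemma A.9 follows the pattern of the first three papers: a local null set is pulled back to the initial state. It applies only once the Lasso problems are known to be well conditioned, which is our main step.

We borrow several other ideas. The interpolation of Lasso solutions between observations is due to Garrigues and El Ghaoui [2008]. Lemma A.2 is a form of the missing information identity for EM [Dempster et al. 1977]. Lemma A.6 uses a standard Lyapunov argument [Benaïm 1999], and Lemma A.9 a standard averaging substitution [Kushner and Yin 2003]. Genericity through Sard's theorem goes back to Spingarn and Rockafellar [1979]. Volume expansion was used by Cheung and Piliouras [2019] to show instability of learning in zero-sum games.

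## 3. CONDITIONING OF THE TOPIC UPDATE

In Eq. (1), curvature enters through the assumption of exact termination within $T$ sweeps. This assumption is very restrictive. Suppose that a term has exactly two active topics $k$ and $l$, with Gram entries $0<s_{kl}^2<s_{kk}s_{ll}$, and that the other topics are strictly inactive. Near the solution, a sweep multiplies the error by $s_{kl}^2/(s_{kk}s_{ll})$, so no finite $T$ exists.

An eigenvalue assumption avoids this difficulty, but nothing in the algorithm visibly enforces it. Topics can vanish or become linearly dependent. Both events make the averaged Gram matrix singular in the limit, and in the second the Lasso solution can be arbitrarily sensitive to the averaged statistics. We will show that vanishing topics do no harm and that harmful dependence occurs only from a null set of initial states.

## 4. ONLINE REGULARIZED LATENT SEMANTIC INDEXING

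### 4.1. Formulation

There are $M$ terms and $K$ topics. At time $t$ a batch $D_t\in\mathbb R^{M\times\eta}$ of $\eta\ge1$ documents arrives, and we put $Y_t=D_tD_t^T$. From now on $\|\cdot\|$ is the Frobenius or Euclidean norm and $\circ$ is the entrywise product.

Fix $\lambda>0$ and a matrix $\Theta$ of positive weights. Let $\|U\|_\Theta=\sum_{m,k}\theta_{mk}|u_{mk}|$ and $\theta=\min\theta_{mk}$. Define

$$H(U)=U^TU+\lambda I,\qquad W(U)=H(U)^{-1}U^T,$$
$$L(U;(A,B))=\langle U,UA\rangle-2\langle U,B\rangle+\|U\|_\Theta .$$

Given $U_0\in\mathbb R^{M\times K}$ and $\sigma_0=(S_0,R_0)$, online RLSI computes

$$V_t=W(U_{t-1})D_t,\qquad \sigma_t=(S_t,R_t)=\sigma_{t-1}+(V_tV_t^T,\,D_tV_t^T),\qquad U_t\in\arg\min_U L(U;\sigma_t/t).\tag{2}$$

With equal weights and $\sigma_0=0$, this is the algorithm of Wang et al. [2013], in its basic form if $\eta=1$ and its mini-batch form otherwise.

Let $\ell(U;Y)=\lambda\operatorname{tr}[Y(UU^T+\lambda I)^{-1}]$. Completing the square gives

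$$\|D-UV\|^2+\lambda\|V\|^2=\ell(U;DD^T)+\|H(U)^{1/2}(V-W(U)D)\|^2.\tag{3}$$

Thus $\ell(U;DD^T)$ is the loss of the batch $D$ under its best representation.

### 4.2. Initialization

The run is determined by the *start* $\sigma_1$ and the batches $D_2,D_3,\dots$. Let

$$\mathcal S=\{(S,R):S\succ0\},$$

an open set in a space of dimension $p=MK+K(K+1)/2$. We call a start *admissible* in either of two cases.

- *Definite start:* $\sigma_1\in\mathcal S$.
- *Single-document start:* $\eta=1$, the weights are equal, $\sigma_0=0$, and the entries $v_1,\dots,v_K$ of $V_1$ have distinct nonzero absolute values.

The second case holds almost surely for the basic algorithm when $D_1\ne0$ is fixed and $U_0$ has a density. Indeed, $v_k$ and $v_k\pm v_l$ ($l\neq k$) are rational functions of $U_0$ that do not vanish at $U_0=D_1e_k^T$.

### 4.3. Convergence Analysis

Our assumptions concern the data and the objective function. None refers to the iterates.

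**Assumption 4.1.** *We have $\|D_t\|\le\delta$ for all $t$.* This is the compact support condition used for Eq. (1).

**Assumption 4.2.** *There is a matrix $C$ such that*

$$\lim_{w\to\infty}\ \limsup_{n\to\infty}\ \frac1n\sum_{t=1}^n\Big\|\frac1w\sum_{i=1}^wY_{t+i}-C\Big\|=0 .$$

This is a condition on a single sequence. It holds almost surely for every bounded stationary ergodic stream, with $C=\mathbb E Y_1$: the inner limit equals $\mathbb E\|w^{-1}\sum_{i\le w}Y_i-C\|$ by the pointwise ergodic theorem, and tends to zero by the mean ergodic theorem. It also holds for repeated passes through a finite collection, in arbitrary orders.

The expected loss is $f(U)=\ell(U;C)+\|U\|_\Theta$. A point $U$ is *stationary* if $-\nabla\ell(U;C)\in\partial\|U\|_\Theta$. For a set $\Omega$ of entries, $\mathbb R^\Omega$ denotes the matrices supported in $\Omega$.

**Assumption 4.3.** *At every stationary point $U$, with support $\Omega$: (i) $|\nabla\ell(U;C)_{mk}|<\theta_{mk}$ for $(m,k)\notin\Omega$, and (ii) the Hessian of $\ell(\cdot;C)$ restricted to $\mathbb R^\Omega$ is nonsingular.* This condition does not exclude saddle points or linearly dependent topics. It is generic in two senses.

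**Proposition 4.4.** *(a) For every $\Theta$, and in particular for equal weights, Assumption 4.3 holds for Lebesgue almost every $C\succ0$. (b) For every $C\succeq0$, it holds for Lebesgue almost every $\Theta$.*

By (b), an arbitrarily small random perturbation of the weights covers any data, including collections with fewer documents than terms.

Our first convergence result needs only boundedness.

**Proposition 4.5.** *Under Assumption 4.1, from every admissible start, the matrices $U_t$ are uniquely defined and bounded, and*

$$\sum_{t=1}^\infty\|U_{t+1}-U_t\|^2<\infty .$$

To state the main result, put

$$\beta=\frac{\delta^2}{2\theta},\qquad \kappa=\frac{\theta\lambda}{8\beta(\beta^2+\lambda)} .$$

**Theorem 4.6.** *Fix a stream and weights satisfying Assumptions 4.1–4.3.*

*(a) For every admissible start there is a stationary point $U_*$ such that $U_t\to U_*$ along a set of times of density one.*

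*(b) For Lebesgue almost every start in $\mathcal S$, the point $U_*$ is a strict local minimizer of $f$.*

*(c) Whenever $U_*$ is a local minimizer, the whole sequence $U_t$ converges to $U_*$, and $\operatorname{sign}U_t=\operatorname{sign}U_*$ for all large $t$. Moreover, for every term $m$ whose set $\mathcal I_m=\{k:(U_*)_{mk}\ne0\}$ of active topics is nonempty,*

$$\lim_{t\to\infty}\lambda_{\min}\big(\tfrac1tS_t[\mathcal I_m,\mathcal I_m]\big)\ge\kappa,\tag{4}$$

*and*

$$\limsup_{t\to\infty}\ t\,\|U_{t+1}-U_t\|\le\frac{16\,\beta^2(\beta^2+\lambda)}{\lambda^{3/2}} .\tag{5}$$

**Corollary 4.7.** *Let the stream be stationary and ergodic, and let Assumptions 4.1 and 4.3 hold. With probability one, $U_*$ is a strict local minimizer and all conclusions of Theorem 4.6(c) hold, in each of the following cases.*

*(i) The pair $\sigma_0$ has a density on $\mathcal S$ and is independent of $U_0$ and the stream. It may be arbitrarily small.*

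*(ii) We have $\sigma_0=0$ and $K\le\min\{M,\eta\}$, the batches are i.i.d. with a density, and $U_0$ is independent of them and has a density.*

*In either case, if the batches are i.i.d. with a density, then the left side of Eq. (5) is almost surely positive on the event $U_*\ne0$.*

Case (ii) includes the original mini-batch algorithm with its original initialization.

## 5. DISCUSSIONS

### 5.1. Relationship with Other Results

Table I compares the guarantees. The middle two rows concern other or more general models, whereas our proof uses the structure of RLSI.

Table I. Guarantees for online matrix factorization.

| Result | Data | Source of curvature | Limit of the iterates |
|---|---|---|---|
| Wang et al. [2013] | i.i.d. | assumed | not addressed |
| Mairal et al. [2010]; Lyu et al. [2020] | i.i.d.; Markovian | assumed | stationary set |
| Mairal [2013]; Lyu [2024] | i.i.d.; Markovian | required of the surrogates, or update modified | stationary set |
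| Theorem 4.6 (generic problem and start) | Assumption 4.2 | proved | one strict local minimizer |

### 5.2. Why the Bound Is Asymptotic

Eq. (1) holds at every $t$, while Eq. (5) is asymptotic. Without a curvature assumption, no bound that tends to zero can hold uniformly over streams, as the next example shows.

Take $M=K=2$, $\eta=\lambda=1$, and all weights equal to $1$. Express vectors and matrices in the basis $(1,1)/\sqrt2,\ (1,-1)/\sqrt2$. A matrix $U=\operatorname{diag}(x,y)$ with $x>|y|$ has positive entries in the original basis. It is therefore optimal at time $t$ exactly when $R_t-US_t=\operatorname{diag}(t,0)$.

Start from $S_1=\operatorname{diag}(2,1)$ and $R_1=\operatorname{diag}(3,\frac12)$. Fix $n\ge5$ and let $D_t=(2,0)^T$ for $2\le t<n$. For $t<n$ we get

$$S_t=\operatorname{diag}(t+1,1),\qquad R_t=\operatorname{diag}(2t+1,\tfrac12),\qquad U_t=\operatorname{diag}(1,\tfrac12).$$

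The document $D_n=(0,1)^T$ then gives $U_n=\operatorname{diag}(1-\frac1n,\frac{45}{58})$, so $\|U_n-U_{n-1}\|>\frac14$. This happens at an arbitrarily late time, although the iterates are bounded and the diagonal entries of $S_t/t$ in the original basis are at least $\frac12$ up to that time.

## 6. CONCLUSIONS

We have shown that online RLSI has square summable increments on every bounded stream. For generic problems and almost every start, its subproblems become well conditioned, its increments are $O(1/t)$, and it converges to a strict local minimizer.

Two cases remain open. Single-document starts form a null set, so Theorem 4.6(b) says nothing about them, although Proposition 4.5 and parts (a) and (c) apply. We also do not know whether the $O(1/t)$ rate survives when Assumption 4.3 fails.

## APPENDIX

We prove the results in the order stated, each after the lemmas it needs. We first fix some notation and record elementary facts.

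For a definite start, redefine $V_1=S_1^{1/2}$ and $D_1=R_1S_1^{-1/2}$. Then, for every admissible start, $\sigma_t=\sum_{i\le t}(V_iV_i^T,D_iV_i^T)$ and $\|D_i\|^2\le\Gamma:=\max\{\delta^2,\|D_1\|^2\}$. Changing this one batch affects no limit below.

Let $s(U;Y)=(WYW^T,\,YW^T)$ with $W=W(U)$. Both $s$ and $\ell$ are smooth in $U$ and linear in $Y$. If $Y=DD^T$, $V=W(U)D$, $E=D-UV$, and $(A,B)=s(U;Y)$, then

$$U^TE=\lambda V,\qquad\|V\|\le\frac{\|D\|}{2\sqrt\lambda},\qquad\|E\|\le\|D\|,\qquad\nabla\ell(U;Y)=2(UA-B)=-2EV^T.\tag{6}$$

The bound on $V$ holds because the singular values of $W$ have the form $x/(x^2+\lambda)$. The other relations follow from the definition of $W$ and Eq. (3).

For $A\succeq0$, a matrix $U$ minimizes $L(\cdot;(A,B))$ if and only if

$$2(B-UA)\in\partial\|U\|_\Theta .\tag{7}$$

Hence $U$ is stationary if and only if it minimizes $L(\cdot;s(U;C))$. Two minimizers $U,U'$ of the same problem satisfy $(U-U')A=0$, since the quadratic part is affine on the segment between them.

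If $A\succ0$, the minimizer is unique and locally Lipschitz in $(A,B)$. Indeed, Eq. (7) and monotonicity of the subdifferential give $\lambda_{\min}(A)\|U-U'\|\le\|B-B'-U'(A-A')\|$, where $U'$ is the minimizer for $(A',B')$.

Finally, $\Pi_\Omega$ is the orthogonal projection onto $\mathbb R^\Omega$, and $A_\Omega$ is the operator $X\mapsto\Pi_\Omega(XA)$ on $\mathbb R^\Omega$. This operator is block diagonal over the rows of $X$, and its blocks are principal submatrices of $A$.

### A.1. Genericity

**Proof of Proposition 4.4.** Fix $Z\in\{0,\pm1\}^{M\times K}$ with nonempty support $\Omega$, and consider the equation

$$\Phi(U,C):=\Pi_\Omega\nabla\ell(U;C)+\Theta\circ Z=0,\qquad U\in\mathbb R^\Omega.\tag{8}$$

A stationary point solves Eq. (8) when $\Omega$ is the set on which $|\nabla\ell_{mk}|=\theta_{mk}$ and $Z=-\operatorname{sign}\nabla\ell$ there. If that set is empty there is nothing to prove. Since there are finitely many $Z$, it suffices to show that, generically, every solution of Eq. (8) has no zero entry in $\Omega$ and has $\partial_U\Phi$ nonsingular.

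(b) Consider the smooth map $U\mapsto-\Pi_\Omega\nabla\ell(U;C)$ of $\mathbb R^\Omega$ to itself. Its critical values form a null set by Sard's theorem, and the images of the coordinate hyperplanes are null. For almost every $\Theta$, the matrix $\Theta\circ Z$ avoids these sets.

(a) Put $Q=(UU^T+\lambda I)^{-1}C(UU^T+\lambda I)^{-1}$. The map $(U,C)\mapsto(U,Q)$ is a diffeomorphism of $\mathbb R^\Omega\times\{C\succ0\}$ onto itself, and $\nabla\ell(U;C)=-2\lambda QU$. Eq. (8) becomes

$$2\lambda\,\Pi_\Omega(QU)=\Theta\circ Z.$$

For fixed $Q$, the left side is a positive definite linear operator applied to $U$. Thus $0$ is a regular value of $\Phi$. The parametric transversality theorem [Guillemin and Pollack 1974] then says that $0$ is a regular value of $\Phi(\cdot,C)$ for almost every $C$.

The unique solution $U(Q)$ is rational in $Q$, and $U(I)=\Theta\circ Z/(2\lambda)$ has no zero in $\Omega$. So the matrices $Q$ for which $U(Q)$ has a zero in $\Omega$ form a null set. The corresponding matrices $C$ form the image of this set under a smooth map between spaces of equal dimension, which is also null. □

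### A.2. Square Summability

We use the following matrix inequality of Hardy type.

**Lemma A.1.** *Let $P(x)\succ0$ be locally Lipschitz and nonincreasing in the semidefinite order for $x\ge t_0>0$. Let $c\ne0$ be a vector and $\mathcal X=\{x\ge t_0: x\,c^TP(x)c\le\Gamma\}$. Then $\int_{\mathcal X}\|P(x)c\|^2dx<\infty$.*

*Proof.* We may assume that $\mathcal X$ is unbounded. Put $\tau=\operatorname{tr}P$ and $q=c^TPc$. Both are nonincreasing, $q\to0$, and $\|Pc\|^2\le\tau q\to0$. Since $-\dot P\succeq0$, we have $\|\dot Pc\|^2\le(-\dot\tau)(-\dot q)$. The Cauchy–Schwarz inequality gives

$$\|P(x)c\|^2\le\Big(\int_x^\infty\sqrt{\dot\tau\dot q}\Big)^2\le\int_x^\infty(-\dot q)q^{-1/2}\int_x^\infty(-\dot\tau)q^{1/2}=2q(x)^{1/2}\int_x^\infty(-\dot\tau)q^{1/2}.$$

If $x\in\mathcal X$ and $x\le y$, then $q(x)\le\Gamma/x$ and $x\le\Gamma/q(y)$. Hence

$$\int_{\mathcal X\cap[t_0,y]}q(x)^{1/2}dx\le\int_0^{\Gamma/q(y)}\sqrt{\Gamma/x}\,dx=2\Gamma q(y)^{-1/2}.$$

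Exchanging the order of integration yields $\int_{\mathcal X}\|Pc\|^2\le4\Gamma\int_{t_0}^\infty(-\dot\tau)\le4\Gamma\tau(t_0)$. □

**Proof of Proposition 4.5.** *Step 1: reduction to definite Gram matrices.* Consider a single-document start, and order the topics so that $|v_1|>\dots>|v_K|>0$. Let $j_t$ be the largest index of a nonzero entry in any of $V_2,\dots,V_t$, with $j_t=0$ if there is none. Let $k_t=\min\{j_t+1,K\}$.

For $k>j_t$, row $k$ of $[V_1,\dots,V_t]$ equals $(v_k,0,\dots,0)$. Suppose $u_{mk}\ne0$ with $k>k_t$. Setting it to zero and adding $u_{mk}v_k/v_{k_t}$ to $u_{mk_t}$ preserves the fit and strictly lowers the penalty. So every minimizer $U_t$ vanishes beyond column $k_t$. By the first relation in Eq. (6), $j_{t+1}\le j_t+1$.

It follows that each $k\le j_t$ is the index of the last nonzero entry of some $V_i$ with $2\le i\le t$. These vectors and $V_1$, truncated to $k_t$ entries, span $\mathbb R^{k_t}$. The leading $k_t\times k_t$ block of $S_t$ is therefore definite, and $U_t$ is unique.

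The sequence $k_t$ is eventually constant. After discarding the columns that are always zero, we may assume for either kind of start that $S_{t_0}\succ0$ for some $t_0$.

*Step 2: interpolation.* Fix a term $m$. For $x=t+h$, with $t\ge t_0$ an integer and $0\le h\le1$, let

$$\mathcal V=[V_1,\dots,V_t,\sqrt h\,V_{t+1}],$$

and let $y^T$ be row $m$ of $[D_1,\dots,D_t,\sqrt h\,D_{t+1}]$. Let $u(x)$ minimize $\|y-\mathcal V^Tu\|^2+x\sum_k\theta_{mk}|u_k|$. Then $u(t)^T$ is row $m$ of $U_t$. Comparison with $u=0$ gives

$$\|y-\mathcal V^Tu\|^2+x\theta\|u\|_1\le\|y\|^2\le\Gamma x,\tag{9}$$

so $u$ is bounded.

The quantities $\mathcal V\mathcal V^T$ and $\mathcal Vy$ are continuous and piecewise affine in $x$. Thus $u$ is Lipschitz and semialgebraic on each $[t,t+1]$, and its sign vector changes finitely often there. Since $\|u(t+1)-u(t)\|^2\le\int_t^{t+1}\|\dot u\|^2$, it suffices to show that $\|\dot u\|^2$ is integrable over the set of times at which $u$ has a given nonzero sign vector $z$.

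*Step 3: the derivative.* Let $\mathcal I$ be the support of $z$, and let a subscript $\mathcal I$ select rows. Put $c=(\theta_{mk}z_k/2)_{k\in\mathcal I}$, and define $P(x)=(\mathcal V_{\mathcal I}\mathcal V_{\mathcal I}^T)^{-1}$ for all $x\ge t_0$. When $u(x)$ has sign vector $z$, optimality gives

$$\mathcal V_{\mathcal I}(y-\mathcal V^Tu)=xc.\tag{10}$$

Write $V=V_{t+1}$ and let $d^T$ be row $m$ of $D_{t+1}$. Differentiating Eq. (10) gives, at almost all such times,

$$\dot u_{\mathcal I}=PV_{\mathcal I}(d-V^Tu)-Pc .$$

The vector $d-V^Tu$ is bounded and $\|PV_{\mathcal I}\|^2=-\frac{d}{dx}\operatorname{tr}P$, so the first term is square integrable.

The matrix $\mathcal V_{\mathcal I}^TP\mathcal V_{\mathcal I}$ is an orthogonal projection. Eqs. (9) and (10) therefore give $x^2c^TPc\le\Gamma x$ at these times. By Lemma A.1, the second term is square integrable over them as well. □

### A.3. The Main Theorem

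Assumptions 4.1–4.3 are in force throughout this subsection. We begin with the local structure of the problem.

**Lemma A.2.** *With the notation of Eq. (6) and $H=H(U)$, define*

$$\mathcal MX=H^{-1/2}(X^TE-U^TXV),\qquad J_{U,Y}(X)=\|\mathcal MX\|^2 .$$

*If $(\dot A,\dot B)$ is the derivative of $s(\cdot;Y)$ at $U$ in direction $X$, then $\langle X',\dot B-U\dot A\rangle=\langle\mathcal MX',\mathcal MX\rangle$ for all $X'$. Consequently the Hessian of $\ell(\cdot;Y)$ on $\mathbb R^\Omega$ is $2(A_\Omega-J_\Omega)$, where $J_\Omega\succeq0$ is the operator of the quadratic form $J_{U,Y}$ on $\mathbb R^\Omega$.*

*Proof.* Differentiating $HV=U^TD$ gives $H\dot V=X^TE-U^TXV$. From $A=VV^T$ and $B=DV^T$ we get $\dot B-U\dot A=E\dot V^T-U\dot VV^T$. Its inner product with $X'$ is $\langle X'^TE-U^TX'V,\dot V\rangle$, which proves the identity. The Hessian formula follows by differentiating $\nabla\ell=2(UA-B)$. □

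Note that $J_{U,Y}(X)$ is continuous in $U$ and linear in $Y$.

**Lemma A.3.** *Let $U$ minimize $L(\cdot;a)$, where $a=(A,B)$ and $A\succeq0$. Let $Z$ and $\Omega$ be its sign matrix and support. Suppose that $A_\Omega\succ0$ and that $2|(B-UA)_{mk}|<\theta_{mk}$ off $\Omega$. Then for all $a'=(A',B')$ near $a$ with $A'\succeq0$, the unique minimizer is*

$$\phi(a')=(A'_\Omega)^{-1}\big(\Pi_\Omega B'-\tfrac12\Theta\circ Z\big),$$

*and it has sign matrix $Z$. The map $\phi$ is smooth near $a$, with derivative $(\dot A,\dot B)\mapsto A_\Omega^{-1}\Pi_\Omega(\dot B-U\dot A)$ at $a$.*

*Proof.* The signs and the strict inequalities persist near $a$, so $\phi(a')$ satisfies Eq. (7). Any other minimizer $X$ has the same value of $B'-XA'$. It therefore vanishes off $\Omega$, and it equals $\phi(a')$ because $A'_\Omega\succ0$. The derivative follows from the formula. □

Next we identify the limit of a run.

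**Lemma A.4.** *If the matrices $X_t$ are bounded and $X_{t+1}-X_t\to0$, then $\frac1n\sum_{t\le n}\langle X_t,Y_{t+1}-C\rangle\to0$. In particular, $C_t:=\frac1t\sum_{i\le t}Y_i\to C$, so $C\succeq0$ and $\operatorname{tr}C\le\delta^2$.*

*Proof.* For fixed $i$, a shift of the index shows that replacing $Y_{t+1}$ by $Y_{t+i}$ changes the average by $o(1)$. Average over $1\le i\le w$, let $n\to\infty$ and then $w\to\infty$, and apply Assumption 4.2. □

**Lemma A.5.** *The stationary points are finite in number, and $U\mapsto s(U;C)$ is injective on them. If $U$ is stationary with support $\Omega$ and $s(U;C)=(A,B)$, then every $X\in\mathbb R^\Omega$ with a single nonzero row satisfies*

$$\sqrt{J_{U,C}(X)}+\sqrt{\langle X,XA\rangle}\ \ge\ 2\sqrt\kappa\,\|X\| .\tag{11}$$

*Proof.* Use Eq. (6) with $D=C^{1/2}$, so that $\|D\|\le\delta$. Stationarity means $2EV^T\in\partial\|U\|_\Theta$. Taking the inner product with $U$ gives $\|U\|_\Theta=2\lambda\|V\|^2\le\delta^2/2$, and hence $\|U\|\le\beta$. The stationary set is thus compact.

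By Assumption 4.3(i), stationary points near $U$ have the same signs as $U$. By Assumption 4.3(ii) and the inverse function theorem, they equal $U$. So the set is finite.

Suppose two stationary points $U,U'$ have the same value of $s(\cdot;C)$. Equality of the second components gives $W(U)D=W(U')D=V$. Both points minimize the same function $L$, so $UV=U'V$. Every $X$ on the segment between them is then a minimizer and satisfies $X^T(D-XV)=\lambda V$, that is, $W(X)D=V$. The whole segment is stationary, which forces $U=U'$.

Finally, let $X=e_mz^T$, and choose $k$ with $(m,k)\in\Omega$. Let $E_m$ be row $m$ of $E$. Then

$$\theta\le2|(EV^T)_{mk}|\le\|E_m\|\,\delta/\sqrt\lambda,\qquad\text{so}\qquad\|E_m\|^2\ge\frac{\theta\lambda}{2\beta}.$$

Since $H\preceq(\beta^2+\lambda)I$, we get $\|H^{-1/2}X^TE\|=\|H^{-1/2}z\|\,\|E_m\|\ge2\sqrt\kappa\|z\|$. The operator norm of $H^{-1/2}U^T$ is at most one, so also $\|H^{-1/2}X^TE\|\le\|\mathcal MX\|+\|XV\|$. This proves Eq. (11). □

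**Lemma A.6.** *For every admissible start there is a stationary point $U_*$ such that $\sigma_t/t\to s(U_*;C)$, and $U_t\to U_*$ along a set of density one.*

*Proof.* Define

$$F_t=\frac1t\sum_{i\le t}\big(\|D_i-U_tV_i\|^2+\lambda\|V_i\|^2\big)+\|U_t\|_\Theta,\qquad g_t=\frac1t\sum_{i\le t}\|H(U_t)^{1/2}(V_i-W(U_t)D_i)\|^2 .$$

Both sequences are bounded. By Eq. (3),

$$F_t=\ell(U_t;C_t)+\|U_t\|_\Theta+g_t=f(U_t)+g_t+o(1).$$

The Cauchy–Schwarz inequality gives $\|\sigma_t/t-s(U_t;C_t)\|=O(\sqrt{g_t})$. Since $U_t$ minimizes $L(\cdot;\sigma_t/t)$, we obtain the following fact.

(∗) If $g_t\to0$ and $U_t\to U$ along a subsequence, then $U$ is stationary, and $\sigma_t/t\to s(U;C)$ and $F_t\to f(U)$ along that subsequence.

Put $\varepsilon_t=\ell(U_t;Y_{t+1}-C_t)$. Comparing $U_{t+1}$ with $U_t$ in the problem at time $t+1$ gives

$$(t+1)F_{t+1}\le tF_t+\ell(U_t;Y_{t+1})+\|U_t\|_\Theta=tF_t+F_t-g_t+\varepsilon_t.\tag{12}$$

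By Proposition 4.5, Lemma A.4 applies to $X_t=\lambda(U_tU_t^T+\lambda I)^{-1}$. Hence $\bar\varepsilon_t:=\frac1t\sum_{i<t}\varepsilon_i\to0$. In terms of $G_t=F_t-\bar\varepsilon_t$, Eq. (12) reads

$$G_{t+1}\le G_t+\frac{\bar\varepsilon_t-g_t}{t+1}.$$

Suppose that $G_t$ does not converge. Choose $\liminf G_t<\alpha<\alpha'<\limsup G_t$ so that $[\alpha,\alpha']$ contains no stationary value of $f$. By (∗), $g_t$ is bounded away from zero at the large times when $G_t\in[\alpha,\alpha']$, and so $G_{t+1}\le G_t$ at those times. Also, for large $t$, $G_t<\alpha$ implies $G_{t+1}\le\alpha'$. Thus $G_t\le\alpha'$ eventually, a contradiction.

So $F_t$ converges. Summing Eq. (12) gives

$$\sum_{t<n}g_t\le F_1-nF_n+\sum_{t<n}(F_t+\varepsilon_t)=o(n).$$

Hence $g_t\to0$ along a set $\mathcal T$ of density one. By (∗), along $\mathcal T$ the pair $(U_t,\sigma_t/t)$ approaches the finite set $\{(U,s(U;C)):U\text{ stationary}\}$.

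The sequence $\sigma_t/t$ moves by $O(1/t)$ per step, and every $t$ is within $o(t)$ of $\mathcal T$. So the whole sequence $\sigma_t/t$ approaches a finite set with vanishing steps, and it converges to one point $s(U_*;C)$. The injectivity in Lemma A.5 then gives $U_t\to U_*$ along $\mathcal T$. □

The next two lemmas exclude an ill conditioned limit. For $\sigma\in\mathcal S$, let $U$ be the minimizer of $L(\cdot;\sigma/t)$ and define

$$\Psi_t(\sigma)=\sigma+s(U;Y_{t+1}).$$

This is a locally Lipschitz map from $\mathcal S$ to $\mathcal S$, and $\sigma_{t+1}=\Psi_t(\sigma_t)$. We use the area formula [Evans and Gariepy 1992]: an injective locally Lipschitz map $\Psi$ from an open subset of $\mathbb R^p$ to $\mathbb R^p$ satisfies $\operatorname{vol}\Psi(\mathcal B)=\int_{\mathcal B}|\det\Psi'|$ for every measurable subset $\mathcal B$ of its domain.

**Lemma A.7.** *The map $\Psi_t$ is injective. Almost every $\sigma=(S,R)\in\mathcal S$ has a neighborhood on which $\Psi_t$ is smooth, and satisfies $\det\Psi_t'(\sigma)\ge1$ and*

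$$\det\Psi_t'(\sigma)\ge1+\frac{J_{U,Y_{t+1}}(X)}{\langle X,XS\rangle}\tag{13}$$

*for all $X\ne0$ supported in the support of $U$. Preimages of null sets under $\Psi_t$ are null.*

*Proof.* Let $\sigma^+=\Psi_t(\sigma)$, $D=D_{t+1}$, and $V=W(U)D$. By Eq. (3), for all $X$,

$$tL(X;\sigma^+/t)-\ell(X;Y_{t+1})=tL(X;\sigma/t)+\|H(X)^{1/2}(V-W(X)D)\|^2+\text{const},$$

where the constant does not depend on $X$. The first term on the right has the unique minimizer $U$. The second is nonnegative and vanishes at $U$. So $U$ is the unique minimizer of the left side, which depends on $\sigma$ only through $\sigma^+$. Thus $\sigma^+$ determines $U$, and it therefore determines $\sigma=\sigma^+-s(U;Y_{t+1})$.

Write $\sigma/t=(A,B)$. Let $\Omega'$ be the set where $2|(B-UA)_{mk}|=\theta_{mk}$, and let $Z'$ carry the signs of $B-UA$ on it. Then $U=A_{\Omega'}^{-1}(\Pi_{\Omega'}B-\frac12\Theta\circ Z')$. If $U$ has a zero entry in $\Omega'$, then for fixed $A$ the matrix $B$ lies in a finite union of hyperplanes. Hence Lemma A.3 applies at almost every $\sigma$.

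At such a point, let $\Omega$ be the support of $U$. Lemmas A.2 and A.3 give

$$\phi'\,\partial_Us=A_\Omega^{-1}J_\Omega\quad\text{on }\mathbb R^\Omega,\tag{14}$$

where juxtaposition denotes composition. By Sylvester's determinant identity,

$$\det\Psi_t'(\sigma)=\det\big(I+\tfrac1t\,\partial_Us\,\phi'\big)=\det\big(I+S_\Omega^{-1}J_\Omega\big).$$

The eigenvalues of $S_\Omega^{-1}J_\Omega$ are nonnegative, and the largest is the maximum of the quotient in Eq. (13). This proves both inequalities. The area formula now gives $\operatorname{vol}\Psi_t(\mathcal B)\ge\operatorname{vol}\mathcal B$, which implies the last claim. □

**Lemma A.8.** *For almost every start in $\mathcal S$, the limit $(A,B)=s(U_*;C)$ satisfies $A_\Omega\succ0$, where $\Omega$ is the support of $U_*$.*

*Proof.* By Lemma A.7, for almost every start the determinant inequalities hold at $\sigma_t$ for all $t$. For such starts the injective map $\sigma_1\mapsto\sigma_n$ has Jacobian determinant

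$$\Delta_n=\prod_{t<n}\det\Psi_t'(\sigma_t).$$

The increments of $\sigma_t$ are uniformly bounded by Eq. (6). A compact set $\mathcal B\subset\mathcal S$ is therefore mapped into a ball of radius $O(n)$, and $\int_{\mathcal B}\Delta_n=O(n^p)$. By Fatou's lemma,

$$\liminf_{n\to\infty}n^{-p}\Delta_n<\infty\quad\text{for almost every start.}\tag{15}$$

Take a start with all these properties and suppose that $A_\Omega$ is singular. As $A_\Omega$ is block diagonal, there is $X\in\mathbb R^\Omega$ with a single nonzero row, $\|X\|=1$, and $\langle X,XA\rangle=0$. Then $\langle X,XS_t\rangle=o(t)$, while $\bar\jmath:=J_{U_*,C}(X)\ge4\kappa$ by Eq. (11).

Let $j_t=J_{U_t,Y_{t+1}}(X)$ if the support of $U_t$ contains $\Omega$, and $j_t=0$ otherwise. These numbers are bounded. By Lemma A.6, $j_t-J_{U_*,Y_{t+1}}(X)\to0$ along a set of density one. Since $C_t\to C$, the averages of $j_t$ tend to $\bar\jmath$. Summation by parts gives $\sum_{t<n}j_t/t=(\bar\jmath+o(1))\log n$.

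Choose $b$ with $b\bar\jmath>p$. For large $t$ we have $\langle X,XS_t\rangle\le t/b$, so Eq. (13) yields

$$\log\Delta_n\ge\sum_{t<n}\log\Big(1+\frac{bj_t}{t}\Big)-O(1)=(b\bar\jmath+o(1))\log n .$$

This contradicts Eq. (15). □

It remains to exclude the well conditioned saddle points.

**Lemma A.9.** *Let $U_*$ be stationary with support $\Omega$, and let $a_*=(A,B)=s(U_*;C)$. Suppose that $A_\Omega\succ0$ and that the Hessian of $\ell(\cdot;C)$ on $\mathbb R^\Omega$ has a negative eigenvalue at $U_*$. Then the starts in $\mathcal S$ for which $\sigma_t/t\to a_*$ form a null set.*

*Proof.* Lemma A.3 applies at $a_*$ by Assumption 4.3(i). Let $\Lambda(Y)$ be the derivative of $a\mapsto s(\phi(a);Y)$ at $a_*$. It is linear in $Y$, and we write $\Lambda=\Lambda(C)$.

As in Eq. (14), the nonzero eigenvalues of $\Lambda$ are those of $A_\Omega^{-1}J_\Omega$. They are real, and by Lemma A.2 one of them, $\mu$, exceeds $1$. Let $\xi$ be an eigenvector of $\Lambda$ for $\mu$, and choose $\mu_0\in(1,\mu)$ that is not an eigenvalue.

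Split each vector as $r=r^++r^-$ along the spectral subspaces of $N=\Lambda-\mu_0I$ for its positive and negative eigenvalues. Define the quadratic form

$$q(r)=\int_{-\infty}^0\|e^{xN}r^+\|^2dx-\int_0^\infty\|e^{xN}r^-\|^2dx .$$

Then $\langle\nabla q(r),Nr\rangle=\|r^+\|^2+\|r^-\|^2$. Consequently

$$\langle\nabla q(r),\Lambda r\rangle\ge2\mu_0q(r)+\tfrac12\|r\|^2,\qquad q(\xi)>0.\tag{16}$$

For small $\epsilon>0$, let $\mathcal B_n$ be the Borel set of states $\sigma_n\in\mathcal S$ whose forward orbits satisfy $\|\sigma_t/t-a_*\|\le\epsilon$ for all $t\ge n$. The difference $y_t$ of two such orbits satisfies

$$y_{t+1}-y_t=\tfrac1t\big(\Lambda(Y_{t+1})y_t+O(\epsilon)\|y_t\|\big).$$

Put $r_t=(I-\Lambda(C_t-C))y_t$. Since $C_{t+1}-C_t=(Y_{t+1}-C_{t+1})/t$ and $C_t\to C$,

$$\begin{aligned}r_{t+1}-r_t&=(I-\Lambda(C_{t+1}-C))(y_{t+1}-y_t)-\tfrac1t\Lambda(Y_{t+1}-C_{t+1})y_t\\&=\tfrac1t\big(\Lambda r_t+(O(\epsilon)+o(1))\|r_t\|\big).\end{aligned}$$

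The error terms are uniform over the two orbits. By Eq. (16), we can fix $\epsilon$ so small that, for all large $n$ and all $t\ge n$,

$$q(r_{t+1})\ge(1+2\mu_0/t)\,q(r_t).$$

If $r_n$ were a nonzero multiple of $\xi$, then $q(r_t)$ would grow at least like $t^{2\mu_0}$. This is impossible, because $\|r_t\|=O(t)$ and $\mu_0>1$.

So $\mathcal B_n$ meets each line parallel to $(I-\Lambda(C_n-C))^{-1}\xi$ in at most one point, and it is null by Fubini's theorem. By Lemma A.7, the starts with $\sigma_n\in\mathcal B_n$ form a null set. Taking the union over large $n$ completes the proof. □

**Proof of Theorem 4.6.** Part (a) is contained in Lemma A.6. Let $Z$ and $\Omega$ be the sign matrix and support of $U_*$, and let $(A,B)=s(U_*;C)$.

(b) Apply Lemma A.8, and apply Lemma A.9 to each of the finitely many stationary points that meet its hypotheses. For almost every start, the Hessian on $\mathbb R^\Omega$ at $U_*$ has no negative eigenvalue. By Assumption 4.3(ii), it is positive definite. Write $X^\perp=X-\Pi_\Omega X$. Assumption 4.3(i) and Taylor's formula give, for some $c>0$,

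$$f(U_*+X)-f(U_*)\ge c\|X^\perp\|+c\|\Pi_\Omega X\|^2-O(\|X\|\,\|X^\perp\|)-o(\|X\|^2).$$

The right side is positive for small $X\ne0$.

(c) At a local minimizer the Hessian on $\mathbb R^\Omega$ is positive semidefinite, so $J_\Omega\preceq A_\Omega$. Eq. (11) then gives $\langle X,XA\rangle\ge\kappa\|X\|^2$ on each row block, and hence $A_\Omega\succeq\kappa I$. Since $\sigma_t/t\to(A,B)$, this proves Eq. (4). By Lemma A.3, $U_t=\phi(\sigma_t/t)$ for large $t$. Thus $U_t\to U_*$, and $\operatorname{sign}U_t=Z$ eventually.

For large $t$, Eq. (7) gives $\Pi_\Omega(R_t-U_tS_t)=\frac t2\Theta\circ Z$. Subtract this from the same equation at time $t+1$, and put $E_{t+1}=D_{t+1}-U_tV_{t+1}$. We obtain

$$(S_{t+1})_\Omega\,(U_{t+1}-U_t)=\Pi_\Omega(E_{t+1}V_{t+1}^T)-\tfrac12\Theta\circ Z.\tag{17}$$

Here $\Theta\circ Z=-\Pi_\Omega\nabla\ell(U_*;C)$. By Eq. (6), each of the two terms on the right has norm at most $\delta^2/(2\sqrt\lambda)$. Therefore

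$$\limsup_{t\to\infty}t\,\|U_{t+1}-U_t\|\le\frac{\delta^2}{\kappa\sqrt\lambda}=\frac{16\beta^2(\beta^2+\lambda)}{\lambda^{3/2}}.\qquad\square$$

### A.4. Random Starts

**Proof of Corollary 4.7.** Assumption 4.2 holds almost surely. By Theorem 4.6 and Fubini's theorem, it suffices to show that $\sigma_1$ has a density on $\mathcal S$ conditionally on $D_2,D_3,\dots$.

In case (i), $\sigma_1$ is a translate of $\sigma_0$ once $U_0$ and the stream are given, and $S_1\succeq S_0\succ0$.

In case (ii), $\sigma_1=s(U_0;D_1D_1^T)$ is independent of the later batches and is a real analytic function of $(U_0,D_1)$. We claim that its image contains the nonempty open set of pairs $(S,R)\in\mathcal S$ for which $R$ has rank $K$ and

$$W:=S(R^TR)^{-1}R^T$$

has operator norm below $1/(2\sqrt\lambda)$.

Choose $V\in\mathbb R^{K\times\eta}$ with $VV^T=S$, and put $D_1=RS^{-1}V$. Then $WD_1=V$ and $D_1V^T=R$. Since $x/(x^2+\lambda)$ takes every value in $[0,1/(2\sqrt\lambda)]$, the singular value decomposition of $W$ provides $U_0$ with $W(U_0)=W$. This proves the claim.

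By Sard's theorem the differential is surjective somewhere, and by analyticity it is surjective almost everywhere. Preimages of null sets are therefore null, so $\sigma_1$ has a density. As $S_1\succeq0$, we have $\sigma_1\in\mathcal S$ almost surely.

For the last statement, suppose that $t\|U_{t+1}-U_t\|\to0$. Then the right side of Eq. (17) tends to zero. Taking its inner product with $U_t$ and using Eq. (6) gives $\lambda\|V_{t+1}\|^2\to\frac12\|U_*\|_\Theta$. Thus $\|W(U_*)D_t\|$ converges. But for each of the finitely many nonzero stationary points $U$, the variables $\|W(U)D_t\|$ are i.i.d. and nonconstant, so they converge with probability zero. □
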